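# Privacy and Communication Limits of Cooperative Interface Verification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents in a multiply sectioned Bayesian network can verify the d-sepset condition by passing messages along their hypertree. We determine how much such messages must reveal and how long they must be. The agents are honest and computationally unbounded, have no other channels or shared secrets, and each has at least two private nodes. Let verification reject a valid system with probability at most $\alpha$ and accept an invalid one with probability at most $\beta$, where $\alpha+\beta<1$. Under a worst-case prior on valid systems, an agent that shares each of its $k$ public nodes with $d$ neighbors must learn

$$\bigl(1-\alpha-\sqrt{\beta(1-\alpha)}-o(1)\bigr)\,k\log_2 d$$

bits about the others as $d\to\infty$, however much communication is allowed. One algorithm attains this leading term for all agents at once. We also determine, for every hypertree of $n$ agents and to within $3n$ bits, the communication that error-free verification needs on valid systems. Fixed error probabilities save at most a constant factor.

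**Keywords:** MSBN, d-sepset, verification, privacy, information complexity, lower bound.

## 1 Introduction

In a multiply sectioned Bayesian network (MSBN), agents from different vendors reason together while keeping their subnets to themselves (Xiang and Lesser, 2000). Their interfaces must be d-sepsets: for each shared node, some agent must hold all of its parents. Xiang and Chen (2002) check this with the method **VerifyDsepset**, and argue that it protects privacy because its messages are only counts and short codes. Those messages still tell an agent in which direction the private parents of a node lie, and they cross every interface once or more per node. We ask how much of this disclosure and traffic any method can avoid.

Several lines of work bear on the question. Privacy in constructing the hypertree is studied by Xiang and Alshememry (2018), and cryptographic protection of inference by Kearns et al. (2007). Cut vertices of a network are known to obstruct perfect privacy (Bläser et al., 2006). Verification contains the problem of testing whether sets are *pairwise* disjoint. For two subsets of $k$ elements, this test reveals $\Omega(k)$ bits (Bar-Yossef et al., 2004). The two-party constant at vanishing error is due to Braverman et al. (2013), and the order of the saving from a small error to Dagan et al. (2016). Filmus et al. (2017) treat the error-free multiparty AND function. Closest to our work, Braverman and Oshman (2015) prove an $\Omega(k\log d)$ bound for a different test, namely that no element lies in *all* of $d$ sets. We borrow their idea that a transcript must point to a player.

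The usual direct-sum argument conditions on a variable that makes all players independent. On pairwise disjoint inputs, such conditioning leaves each element with at most one possible holder, so it cannot yield more than $k$ bits. We make only large *groups* of players independent, and show that the transcript reveals which group holds an element. We then use a principle from secret key agreement to show that a group cannot reveal this while hiding the member responsible. This gives both the factor $\log d$ and its exact coefficient for every pair of error probabilities. To our knowledge, neither was known for pairwise disjointness.

On communication, Kowshik and Kumar (2012) optimize the worst case of each link of a tree separately, for threshold functions without error. Chattopadhyay et al. (2014) and Chattopadhyay and Rudra (2015) bound the total traffic of related problems up to polylogarithmic factors, by summing cut bounds under one distribution. We use their summation and match it up to an additive term.

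Sections 2 and 3 give the model, and Section 4 a local test for d-sepnodes. Sections 5 and 6 prove the upper and lower bounds on disclosure. Section 7 treats communication.

## 2 Overview of hypertree DAG unions

A *layout* consists of a tree $\Psi$ of $n\ge2$ agents and a set $V_v$ of nodes for each agent $v$, such that the agents containing any node $x$ form a subtree $T_x$. The *interface* on a link $vw$ is $V_v\cap V_w$. A node is *public* if it lies in an interface, and *private* otherwise. Throughout, interfaces are nonempty and each agent $v$ has at least two private nodes $z_v,z'_v$.

**Definition 1** *A **union** on a layout is a connected DAG $G$ on $\bigcup_vV_v$, each arc of which lies within some $V_v$. Agent $v$ knows the subgraph $G_v$ spanned by $V_v$. A public node is a **d-sepnode** if some $V_v$ contains all its parents. The union is **valid** if every public node is a d-sepnode.*

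Our algorithms handle all unions. Our lower bounds use only *ownership unions*, built as follows. Each agent $v$ has an arc into $z'_v$ from every other node of $V_v$, which ensures connectivity. It also *owns* an arbitrary set of its public nodes, and has an arc $z_v\to x$ for each owned $x$. There are no other arcs. Such a union is valid exactly when no node has two owners (compare Proposition 4 of Xiang and Chen).

Logarithms are to base 2. We write $H$ for entropy, $I$ for mutual information, $\mathrm{KL}$ for divergence, and $h$ for the binary entropy function.

## 3 The issue of disclosure

A *verifier* is a protocol designed for a given layout. It runs for finitely many rounds, sends messages only on the links of $\Psi$, and may use public coins and independent private coins. Each message comes from a prefix-free set determined by the public coins and the earlier traffic on its link. At the end, a one-bit verdict crosses every link. The *view* of an agent consists of the public coins, its own coins, and the messages on its links.

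**Definition 2** *Let $\alpha,\beta\ge0$ and $\alpha+\beta<1$. An **$(\alpha,\beta)$-verifier** rejects each valid union with probability at most $\alpha$, and accepts each invalid union with probability at most $\beta$. Its **leakage** to $v$ is the supremum of $I(G;\text{view of }v\mid G_v)$ over all priors on valid unions. Its **cost** is the maximum, over valid unions, of the expected number of bits sent.*

Since the prior is on valid unions, the correct verdict carries no information. All leakage is a by-product of checking.

Let $k_v$ be the number of public nodes of $v$, and $d_v(x)$ the number of neighbors of $v$ that contain $x$. Put

$$\Lambda_v=\sum_{\text{public }x\in V_v}\log d_v(x),\qquad \kappa=1-\alpha-\sqrt{\beta(1-\alpha)}>0 .$$

Thus $\Lambda_v$ bits name one direction for each public node of $v$.

We use two standard facts about protocols. Call the components of $\Psi-v$ the *branches* at $v$. Consider ownership unions in which $v$ owns nothing. Let $Y_i$ be the input of branch $i$, and $\Pi$ the view of $v$, with the coins listed first.

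* **(F1)** Each message in $\Pi$ is determined by the earlier part of $\Pi$ and the input and coins of a single branch.
* **(F2)** Consequently $\Pr[\Pi=\tau\mid Y]=c(\tau)\prod_i f_i(\tau,Y_i)$ for some nonnegative functions $c,f_i$. Likewise, the law of the traffic on a link, together with the public coins, factors over the two sides of the link.

## 4 Checking parents locally

Root $\Psi$ anywhere. For a non-root agent $w$, let $J_w$ be its interface with its upstream neighbor. Call $w$ a *source* for $x\in J_w$ if $G_w$ contains a parent of $x$ outside $J_w$. For $x\in J_w$, let $b_w(x)=1$ if some agent at or below $w$ is a source for $x$, and $b_w(x)=0$ otherwise. Agent $w$ can compute $b_w$ from $G_w$ and the vectors of its downstream neighbors.

**Definition 3** *Agent $v$ has a **conflict** on $x$ if it has a downstream neighbor $w$ with $b_w(x)=1$, and either*

*(a) $G_v$ contains a parent of $x$ outside $J_w$, or*

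*(b) another downstream neighbor $w'$ has $b_{w'}(x)=1$.*

The following proposition handles private and public parents together.

**Proposition 4** *A public node $x$ is a d-sepnode if and only if no agent has a conflict on $x$. In that case, the links with $b_w(x)=1$ form a path, possibly empty, that descends from the top of $T_x$.*

Proof: If $b_w(x)=1$, some parent of $x$ occurs only at or below $w$. So an agent holding all parents must be at or below $w$. In case (a), another parent occurs nowhere at or below $w$. In case (b), the agent must also be at or below $w'$. Hence a conflict excludes such an agent.

Suppose there is no conflict. If a link has bit 1, so does every link of $T_x$ above it. As (b) never holds, these links form a path from the top of $T_x$ to some agent $v^*$. Let $y$ be a parent of $x$, and $u$ the top of the nonempty subtree $T_x\cap T_y$. Either $u$ is the top of $T_x$ or it is a source for $x$, so $u$ is on the path. As (a) never holds, $y$ belongs to each later interface on the path. Thus $v^*$ contains every parent of $x$. □

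## 5 Verification with withheld claims

A conflict of type (b) involves two sources, and it can be found as soon as either one speaks. Each source can therefore stay silent with a probability as large as the square root of the permitted error. Let $s=\sqrt{\beta/(1-\alpha)}$.

**Algorithm 1 (ClaimAndChallenge)**

1. *With probability $\alpha$, decided by a public coin, reject at once.*
2. *From the leaves upward, each non-root $w$ tells its upstream neighbor which $x\in J_w$ it **claims**. If $w$ is a source for $x$, it claims $x$ with probability $1-s$, using a fresh private coin. Otherwise, it claims $x$ exactly when a downstream neighbor did.*
3. *From the root downward, each $v$ **challenges** a downstream neighbor $w$ on $x\in J_w$ if (i) $v$ was challenged on $x$, or (ii) $G_v$ contains a parent of $x$ outside $J_w$, or (iii) another downstream neighbor claimed $x$.*
4. *A source for $x$ that is challenged on $x$ objects. The OR of the objections is collected at the root, which rejects exactly when there is one.*

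For example, let $\alpha=0$ and $\beta=0.01$. Skipping verification in one run out of a hundred would withhold 1% of the claims. **ClaimAndChallenge** withholds 10%.

**Theorem 5** *On every layout, **ClaimAndChallenge** is an $(\alpha,\beta)$-verifier whose leakage to each agent $v$ is at most $\kappa\Lambda_v+2k_v$.*

Proof: Suppose a source $u$ objects on $x$. Trace its challenge upward to one sent by some $v$ to $w$ under rule (ii) or (iii). Since $u$ is at or below $w$, we have $b_w(x)=1$. A claim by $w'$ implies $b_{w'}(x)=1$, so $v$ has a conflict under either rule. Hence valid unions are rejected only in step 1.

Now let the union be invalid, and suppose step 1 is passed. In a conflict of type (a), $w$ is challenged, and rule (i) carries the challenge to a source. In a conflict of type (b), choose a highest source at or below $w$, and one at or below $w'$. If either claims $x$, its claim reaches $v$ and the other is challenged. The union is therefore accepted with probability at most $(1-\alpha)s^2=\beta$.

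The leakage to $v$ is at most the entropy of its incoming messages given the public coin. On a valid union, only claims and challenges contribute. By Proposition 4, at most one downstream neighbor $w$ can claim $x$. It does so exactly when the highest source at or below $w$ does. So, once step 1 is passed, the claims on $x$ have entropy at most $1+(1-s)\log d_v(x)$. The challenge on $x$ adds at most one bit. Summing over $x$ and using $(1-\alpha)(1-s)=\kappa$ gives the bound. □

## 6 Disclosure that no verifier avoids

Fix an agent $v$ and write $d_x=d_v(x)$. Let $k\le k_v$ be the number of its public nodes with $d_x\ge2$. Only these contribute to $\Lambda_v$. We show that the coefficient $\kappa$ in Theorem 5 is optimal.

**Theorem 6** *For every layout, agent $v$ and integer $r\ge2$, there is a prior on valid unions under which every $(\alpha,\beta)$-verifier satisfies*

$$I(G;\text{view of }v\mid G_v)\ \ge\ (\kappa-6/r)\,\Lambda_v-25\,k\,r\log r .$$

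*In particular, if $\lambda=\Lambda_v/k_v\ge2$, the least possible leakage to $v$ is $k_v\bigl(\kappa\lambda\pm O(\sqrt{\lambda\log\lambda})\bigr)$, with an absolute implied constant.*

### 6.1 The prior

Put $K=2(3r)^r$ and $m=Kr^2$. Color the branches at $v$ with $m$ colors. Call a public node $x$ of $v$ *good* if each color has at least $d_x/2m$ of the $d_x$ branches that contain $x$.

Under a uniformly random coloring, the Chernoff bound shows that a node with $d_x\ge m^2$ fails to be good with probability at most $me^{-m/8}\le1/r$. We can therefore fix a coloring with

$$\Lambda':=\sum_{x\text{ good}}\log d_x\ \ge\ (1-1/r)\Lambda_v-2k\log m. \tag{1}$$

Number the good nodes $1,\dots,k'$ so that $d_1\le\dots\le d_{k'}$. Note that $k'\le k$.

Independently for each good $x$, draw a uniform color $D_x$. With probability $1/r$, set $X_x=0$ and leave $x$ unowned. Otherwise, let $X_x$ be a uniform branch of color $D_x$ containing $x$, and let the neighbor of $v$ in that branch own $x$. Branches are numbered from 1, and all other nodes are unowned. The resulting union is valid and $G_v$ is constant, so the quantity to be bounded is $I(X;\Pi)$.

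Let $Z_x=(\Pi,D,X_{<x})$, and let $p_x$ be the posterior distribution of $X_x$ given $Z_x$.

### 6.2 Revealing that an owner exists

The first lemma bounds how often a node is owned while the posterior leaves this in doubt.

**Lemma 7** *For each good $x$, $\ \Pr[X_x\ne0\text{ and }p_x(0)>1/K]\le1-\kappa+3/r$.*

Proof: Let $W=(\Pi,D_{-x},X_{<x})$, where $D_{-x}$ omits $D_x$. For a set $S$ of colors, give $x$ one owner of each color in $S$, chosen uniformly and independently, and draw the other nodes from the prior. Let $P_S$ be the resulting law of $W$. The union is valid exactly when $|S|\le1$.

Given $D_{-x}$ and $X_{<x}$, the inputs of different colors are independent, because a node $y>x$ affects only color $D_y$. The law of the input of color $a$ depends on $S$ only through whether $a\in S$. Averaging (F2) therefore gives $P_S(w)=c'(w)\prod_a g_a(w,\mathbf 1[a\in S])$ for some functions $c',g_a$. Wherever $P_\emptyset(w)>0$, it follows that

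$$P_S(w)=P_\emptyset(w)\prod_{a\in S}L_a(w),\qquad L_a=P_{\{a\}}/P_\emptyset. \tag{2}$$

Given $D_x=a$ and $W=w$, Bayes' rule gives

$$p_x(0)=\frac{P_\emptyset(w)}{P_\emptyset(w)+(r-1)P_{\{a\}}(w)} .$$

So $p_x(0)>1/K$ implies $P_\emptyset(w)>0$ and $L_a(w)\le K$. Put $u_a=L_a\mathbf 1[L_a\le K]$ and $\ell=\frac1m\sum_au_a$. The probability in the lemma is then at most $E\ell$, where $E$ denotes expectation under $P_\emptyset$ in this proof.

By (2), a product of distinct $u_a$ has expectation at most 1. Also by (2), for $a\ne a'$ we have $E[u_au_{a'}\mathbf 1_{\rm accept}]\le P_{\{a,a'\}}(\text{accept})\le\beta$. Since $Eu_a^2\le K$,

$$E[\ell^2\mathbf 1_{\rm accept}]\le\beta+K/m=\beta+r^{-2}. \tag{3}$$

Next, write $\ell^r$ as the average of $u_{a_1}\cdots u_{a_r}$ over independent uniform indices. Bound by $K$ each factor whose index repeats an earlier one. Whatever the first $j$ indices are, the next one repeats with probability at most $j/m$. Hence

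$$E\ell^r\le\prod_{j=0}^{r-1}(1+jK/m)\le e^{1/2}<2. \tag{4}$$

Let $\rho=P_\emptyset(\text{reject})\le\alpha$. On rejection, use Young's inequality $\ell\le1+\ell^r/r$ and (4). On acceptance, use Cauchy–Schwarz and (3). This gives

$$E\ell\le\rho+2/r+\sqrt{(1-\rho)(\beta+r^{-2})}\le\rho+\sqrt{\beta(1-\rho)}+3/r .$$

Since $\beta<1-\alpha$, the last expression increases with $\rho$ on $[0,\alpha]$. At $\rho=\alpha$ it equals $1-\kappa+3/r$. □

### 6.3 Revealing which branch is the owner

Suppose a node is almost surely owned, but no single branch is likely to own it. Then the inputs of the branches are strongly correlated. Public discussion cannot increase the mutual information between two parties (Maurer, 1993; Ahlswede and Csiszár, 1993). We apply this to each branch against all the others, and obtain a bound that does not grow with the number of branches.

**Lemma 8** *For every $j\le k'$,*

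$$\sum_{x\ge j}E\Bigl[\mathbf 1[X_x\ne0]\,\log\frac1{p_x(0)+p_x(X_x)}\Bigr]\le(k'-j+1)\log(3r).$$

Proof: Write $Y_{i,x}=\mathbf 1[X_x=i]$, so that $Y_i=(Y_{i,x})_x$. The subscript $-i$ denotes all branches other than $i$.

First let $X_x$ have an arbitrary law $p$, and put $q=p(0)+p(i)$. Direct calculation gives

$$I(Y_{i,x};Y_{-i,x})=p(i)\log\frac1q+\Bigl[p(0)\log\frac{p(0)}q+(1-p(i))\log\frac1{1-p(i)}\Bigr].$$

The bracket is nonnegative: it is $1-p(i)$ times the divergence of the law of $Y_{-i,x}$ given $Y_{i,x}=0$ from its unconditional law. Its first term is at most 0 and its second is at most $p(i)\log e$. Thus

$$p(i)\log\frac1{p(0)+p(i)}\ \le\ I(Y_{i,x};Y_{-i,x})\ \le\ p(i)\log\frac e{p(0)+p(i)}. \tag{5}$$

Let $C=(D,X_{<j})$, and let $\tilde Y_i$ be $Y_i$ together with the private coins of branch $i$. Let $M$ be a message of $\Pi$, preceded by the part $\Pi'$. By (F1), given $\Pi'$, the message is a function of $\tilde Y_i$ or of $\tilde Y_{-i}$. In the first case,

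$$I(\tilde Y_i;\tilde Y_{-i}\mid C,\Pi',M)\le I(\tilde Y_i,M;\tilde Y_{-i}\mid C,\Pi')=I(\tilde Y_i;\tilde Y_{-i}\mid C,\Pi'),$$

and the second case is symmetric. The coins are independent of each other and of the inputs. Induction on the messages, followed by discarding the branch coins, gives

$$I(Y_i;Y_{-i}\mid C,\Pi)\le I(Y_i;Y_{-i}\mid C)=\sum_{x\ge j}I(Y_{i,x};Y_{-i,x}\mid D_x).$$

The pair $(Y_{i,<x},Y_{-i,<x})$ is equivalent to $X_{<x}$. So the chain rule gives

$$I(Y_i;Y_{-i}\mid C,\Pi)=\sum_{x\ge j}I(Y_{i,x};Y_{-i}\mid C,\Pi,Y_{i,<x})\ge\sum_{x\ge j}I(Y_{i,x};Y_{-i,x}\mid Z_x).$$

Combine the last two displays and sum over $i$. Apply the left inequality of (5) to the posteriors $p_x$. Apply the right inequality to the laws of $X_x$ given $D_x$, which have $p(0)=1/r$. Each node then contributes at most $\log(er)\le\log(3r)$ to the upper bound. □

Proof of Theorem 6: We may assume $\kappa>6/r$, since otherwise the bound is trivial. Call $x$ *hidden* if $X_x\ne0$ and $p_x(X_x)<1/K$. Let $\varepsilon_x$ be the probability that $x$ is hidden and $p_x(0)\le1/K$.

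On that event, the logarithm in Lemma 8 is at least $\log(K/2)=r\log(3r)$, and it is never negative. Hence $\sum_{x\ge j}\varepsilon_x\le(k'-j+1)/r$ for every $j$. The weights $\log d_x$ are nonnegative and nondecreasing, so summation by parts gives

$$\sum_x\varepsilon_x\log d_x\le\Lambda'/r. \tag{6}$$

By Lemma 7, $x$ is hidden with probability at most $1-\kappa+3/r+\varepsilon_x$. If it is not hidden, $X_x$ lies in a list of at most $K+1$ values determined by $Z_x$. Therefore

$$H(X_x\mid Z_x)\le1+\log(K+1)+(1-\kappa+3/r+\varepsilon_x)\log d_x .$$

As $x$ is good, $H(X_x\mid D)\ge(1-1/r)\log d_x-\log(2m)$. The view is independent of $D$ given $X$, so by (6)

$$I(X;\Pi)\ge I(X;\Pi\mid D)=\sum_x\bigl[H(X_x\mid D)-H(X_x\mid Z_x)\bigr]\ge(\kappa-5/r)\Lambda'-3k\log m .$$

By (1), this is at least $(\kappa-6/r)\Lambda_v-5k\log m$, and $\log m\le5r\log r$. For the last assertion, take $r=\lceil\sqrt{\lambda/\log\lambda}\,\rceil$ and use Theorem 5. □

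The proof used only (F1) and (F2), which also hold for players writing on a blackboard. In that setting **ClaimAndChallenge** needs only claims and objections. So for $d$ subsets of $k$ elements, the least information that a pairwise disjointness test reveals to an observer, under the worst prior on disjoint inputs, is $(\kappa+o(1))k\log d$ as $d\to\infty$, uniformly in $k$.

### 6.4 Agents with few neighbors

Theorem 6 is informative only for large degrees. For the remaining cases, and for Section 7, we need a weighted variant of the lopsided disjointness bound (see Pătraşcu, 2011). The conditioning in its proof is that of Barak et al. (2013). Put $\gamma=1-\alpha-\beta$.

**Lemma 9** *Let $M$ be a transcript, including a verdict, with $\Pr[M=\tau\mid A,B]=f(\tau,A)g(\tau,B)$ for sets $A,B$. Suppose it rejects disjoint sets with probability at most $\alpha$, and accepts intersecting sets with probability at most $\beta$. Let each $x$ independently lie in $A$ only, in $B$ only, or in neither, with probabilities $q_x/2$, $(1-q_x)/2$ and $1/2$, where $0<q_x<1$. Then*

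$$I(A,B;M)\ge2^{-12}\gamma^3\sum_xh(q_x).$$

Proof: Identify sets with indicator vectors, and let $W_x=(M,A_{<x},B_{>x})$. The chain rule and the independence of coordinates give

$$2I(A,B;M)\ge I(A;M\mid B)+I(B;M\mid A)\ge\sum_x\bigl[I(A_x;W_x\mid B_x)+I(B_x;W_x\mid A_x)\bigr].$$

Fix $x$ and call the two terms $I_A,I_B$. It suffices to show $I_A+I_B\ge2^{-11}\gamma^3h(q)$, where $q=q_x$. By symmetry, assume $q\le1/2$.

Let $P_{ab}$ be the law of $W_x$ when $(A_x,B_x)$ is set to $(a,b)$. Given $A_{<x}$ and $B_{>x}$, the vectors $A_{>x}$ and $B_{<x}$ are independent. Hence $P_{00}P_{11}=P_{10}P_{01}$ pointwise.

Let $F$ be the set where $P_{11}<(1-\gamma/2)P_{10}$, and put $t=P_{00}(F)$. We have $\gamma\le P_{10}(\text{accept})-P_{11}(\text{accept})\le P_{10}(F)+\gamma/2$, so $P_{10}(F)\ge\gamma/2$. The product identity gives $P_{01}(F)\le(1-\gamma/2)t$.

With $Q=(P_{00}+qP_{10})/(1+q)$,

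$$I_A=\tfrac12\mathrm{KL}(P_{00}\|Q)+\tfrac q2\mathrm{KL}(P_{10}\|Q).$$

The same formula holds for $I_B$, with $P_{01}$ and $1-q$ in place of $P_{10}$ and $q$. The Hellinger bound $\mathrm{KL}(P\|Q)\ge(\sqrt{P(F)}-\sqrt{Q(F)})^2$ and the inequality $a^2+b^2\ge(a-b)^2/2$ yield

$$I_A\ge\tfrac q4\bigl(\sqrt{P_{10}(F)}-\sqrt t\bigr)^2,\qquad I_B\ge\tfrac18\bigl(\sqrt t-\sqrt{P_{01}(F)}\bigr)^2\ge\gamma^2t/128 .$$

If $t\ge\gamma\sqrt q/8$, the second bound suffices, because $h(q)\le2\sqrt q$. Otherwise, the first gives $I_A\ge\gamma q/32$. In this case also $Q(F)\le t+q\le2\sqrt q$, so

$$I_A\ge\tfrac q2\Bigl(P_{10}(F)\log\tfrac1{Q(F)}-1\Bigr)\ge\tfrac\gamma8\,q\log\tfrac1q-q .$$

Together these give $h(q)\le2q\log(1/q)\le528\,I_A/\gamma^2$, which suffices. □

**Corollary 10** *For every layout and agent $v$, each $(0,0)$-verifier leaks at least $\Lambda_v$ bits to $v$. Each $(\alpha,\beta)$-verifier leaks at least $c\Lambda_v$ bits, where $c>0$ depends only on $\alpha$ and $\beta$.*

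Proof: Give each public node of $v$ an independent uniform owner among the neighbors that contain it. Suppose one view is possible under two assignments, and $x$ is owned in branch $i$ under the first only. Give branch $i$ its input from the first assignment, and the other branches theirs from the second. Then $x$ has two owners, yet by (F2) the accepting view is still possible. So without error, the view determines the assignment, whose entropy is $\Lambda_v$.

For the second claim, a random split shows that the branches can be divided into two classes so that at least $k/2$ nodes occur in both. Fix one potential owner in each class for each such node. Lemma 9 with $q_x=1/2$ gives leakage at least $2^{-13}\gamma^3k$. Theorem 6 with $r=\lceil12/\kappa\rceil$ gives leakage at least $\kappa\Lambda_v/2-25kr\log r$. Eliminating $k$ proves the claim. □

## 7 Complexity

Each interface may be expensive on some valid union, but they need not all be expensive on the same one. The following quantity measures the total.

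**Definition 11** *For a distribution $\mu$ on the vertices of a rooted tree $T$, let $q_e(\mu)$ be the mass below the link $e$. Put*

$$\Phi(T)=\max_\mu\sum_{e\in T}h(q_e(\mu)),\qquad \Phi=\sum_{\text{public }x}\Phi(T_x).$$

The value does not depend on the root. Fix a maximizer $\mu_x$ for each $T_x$, and write $q_{e,x}=q_e(\mu_x)$. These numbers depend only on the interfaces, so the system integrator can supply them. The next lemma is the equalization argument of minimax coding (Cover and Thomas, 2006, Chapter 13).

**Lemma 12** *For each public $x$, all $q_{e,x}$ lie in $(0,1)$, and every $u\in T_x$ satisfies*

$$\sum_{e\in T_x:\ u\text{ below }e}\log\frac1{q_{e,x}}+\sum_{\text{other }e\in T_x}\log\frac1{1-q_{e,x}}\ \le\ \Phi(T_x).$$

Proof: Mix $\mu_x$ with weight $\epsilon$ of the uniform distribution. A term with $q_{e,x}\in\{0,1\}$ gains order $\epsilon\log(1/\epsilon)$, while each other term changes by $O(\epsilon)$. By maximality there is no term of the first kind.

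Now move $\mu_x$ toward the point mass at $u$. The derivative of the objective is $\sum_e(\mathbf 1[u\text{ below }e]-q_{e,x})h'(q_{e,x})$, which is at most 0. Since $h(q)+(1-q)h'(q)=\log\frac1q$ and $h(q)-qh'(q)=\log\frac1{1-q}$, this derivative equals the left side of the claim minus $\Phi(T_x)$. □

**Algorithm 2 (CollectCodedSources)** *From the leaves upward, each non-root agent $w$ acts as follows on its upstream link $e$.*

1. *If it received an alarm or has a conflict, it sends the alarm bit 1.*
2. *Otherwise it sends 0, followed by the Shannon codeword of $b_w$ for independent bits with means $q_{e,x}$, $x\in J_w$.*

*The root rejects exactly when it receives an alarm or has a conflict, and the verdict is passed down.*

**Theorem 13** *On every layout, the least cost of a $(0,0)$-verifier lies between $\Phi$ and $\Phi+3(n-1)$. Every $(\alpha,\beta)$-verifier has cost at least $2^{-12}\gamma^3\Phi$.*

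Proof: By Proposition 4, **CollectCodedSources** never errs. On a valid union, the links of $T_x$ with bit 1 are exactly those above some agent $u\in T_x$. By Lemma 12, the codeword lengths sum to at most $\Phi$ before rounding. Rounding, the alarm bit and the verdict add at most three bits per link.

For the error-free lower bound, give each public $x$ an independent owner drawn from $\mu_x$. By the exchange argument of Corollary 10, the traffic on $e$ and the public coins determine which nodes of its interface are owned below $e$. The expected length of that traffic is thus at least $\sum_{x:\,e\in T_x}h(q_{e,x})$. The same prior serves all links, so these bounds add up to $\Phi$.

With errors allowed, modify this prior by leaving each node unowned independently with probability $1/2$. A node outside the interface on $e$ affects only one side of $e$, so averaging over its owner preserves (F2). Lemma 9 then applies to the sets of interface nodes owned below and above $e$. The expected length of the traffic is at least its entropy given the public coins, which is at least $I(A,B;M)$. Summing over $e$ completes the proof. □

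Since the verdict alone takes $n-1$ bits, the least cost is $\Theta(\Phi+n)$ for all fixed $\alpha,\beta$.

Table 1 evaluates $\Phi$ when all $n\ge3$ agents share the same $k$ public nodes. On a hyperchain, mass $1/2$ at each end is optimal. In the other two cases, a level of $N\ge2$ links contributes at most $Nh(1/N)=\log N+O(1)$ per node, by concavity. The uniform distribution on the leaves attains this on all levels at once. **VerifyDsepset** sends at least $k(n-1)$ messages on a valid union in each case.

Table 1: The value of $\Phi$ on three hypertrees.

| hypertree | $\Phi$ |
|---|---|
| hyperchain | $k(n-1)$ |
| complete binary tree | $k\bigl(\frac12\log^2n+O(\log n)\bigr)$ |
| hyperstar | $k(\log n+O(1))$ |

Cost is counted on valid unions, which strengthens the lower bounds. To limit traffic on invalid unions too, the agents can act in depth-first order and pass along a count of the codeword bits. They reject before the count would exceed $\Phi+n$. This uses $\Phi+O(n\log(n+\Phi))$ bits on every union.

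## 8 Conclusion

The counts of **VerifyDsepset** tell an agent in which direction the private parents of each node lie. In our model, no error-free method avoids disclosing that much. With errors $\alpha$ and $\beta$, the fraction that must remain tends to exactly $1-\alpha-\sqrt{\beta(1-\alpha)}$ as the degrees grow. Communication leaves more room for improvement. When many nodes are shared by all agents, the traffic per node must stay linear in $n$ on a hyperchain, but can be made polylogarithmic on a hyperstar or a complete binary tree.

The lower-order term of Theorem 6 has large constants, and we do not claim that it is tight. Our two algorithms optimize leakage and cost separately, and their joint trade-off remains open. The privacy bounds do not cover computationally bounded agents, additional channels, or secrets shared in advance. They show that substantially better protection of vendors requires changing the model in some such way.
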